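\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[lined,linesnumbered,algoruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{(\roman{enumi})}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\YY}{\mathcal{Y}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\eps}{\epsilon}
\newcommand{\xihat}{\widehat{\xi}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\remend}{\hfill$\bullet$}

\title{Data-driven distributionally robust optimization over a network:
nearly matching bounds on communication}
\author{Claude}
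\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many bits a network of agents must exchange to solve a
Wasserstein distributionally robust optimization problem. The samples are
spread over the agents. The loss is known to all of them, is convex in a
$d$-dimensional decision, and is Lipschitz in the decision and in an
$m$-dimensional uncertainty, both of which range over compact sets. Local
computation is unrestricted. We give a deterministic algorithm that, on any
connected graph, sends $\widetilde O(d\min\{d,m\})$ bits over each link. The
accuracy and the number of samples enter only through logarithms. For
low-dimensional uncertainty, this is the cost of polylogarithmically many
exchanges of the decision vector. Conversely, for every $m$ and all large $d$,
we construct a loss for which reaching an accuracy inverse polynomial in $d$
requires $\Omega(d\min\{d,m\})$ bits across any given partition of the agents.
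This holds for randomized algorithms and for every radius up to a quarter of
the diameter of the support. The bounds match up to logarithmic factors on
graphs, such as trees and rings, that can be disconnected by removing a bounded
number of links.
\end{abstract}

\section{Introduction}

In data-driven distributionally robust optimization (DRO), a decision is
evaluated against the worst distribution near the empirical one
\cite{EK,GK}. When the samples are stored by different agents, computing this
decision takes communication. Cherukuri, Zolanvari, Banjac, and Hota
\cite{CZBH} showed that the problem can be solved over a network for any
Lipschitz loss that is convex in the decision, using messages whose length does
not grow with the number of agents or samples. Their guarantee is asymptotic,
which leaves open how much must be communicated in total. This paper answers
that question up to logarithmic factors.

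The answer depends on a particular feature of their setting. The agents share
the loss function, and only the data are private. A cut is therefore specified
by a point of the uncertainty set, which can be much shorter than the
subgradient that it generates. We show that this saving can be realized in
full, although the objective is a sum of arbitrarily many terms, and that in
general no larger saving is possible.

\subsubsection{Literature review}

Distributed Wasserstein DRO is treated by saddle-point dynamics in \cite{CC}.
The method of \cite{CZBH} combines ADMM with the cutting-surface algorithm of
\cite{LM}. Related distributed methods for semi-infinite programs converge
asymptotically \cite{BNA} or at a sublinear rate \cite{ACC}.

For general convex functions of $d$ variables and high accuracy, the benchmark
is due to Tsitsiklis and Luo \cite{TL}. The center-of-gravity method exchanges
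$\widetilde O(d)$ subgradients, and thus $\widetilde O(d^2)$ bits, while
$\Omega(d\log(1/\eps))$ bits are necessary; see also \cite{AK}. The quadratic
lower bounds in \cite{VWW,GLP} concern exact solutions of linear systems, or
error criteria that force exactness. Those in \cite{DKS,Vem} concern streaming
memory and oracle queries.

Short descriptions of cuts are used in \cite{BBE} to obtain nearly linear
communication for bipartite matching. There the agents hold
\emph{constraints}, so that one violated constraint is already a valid cut. When
the agents hold \emph{summands}, a valid cut aggregates all the data and need
not have a short description. The best published bound that we know for
problems of this kind is restricted to linear programs with two-sided bounds on
the variables, which are dual to sums of hinge functions. For two agents and
$k$-sparse data, it is a randomized bound of $\widetilde O(kd^{3/2})$ bits
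\cite{GJ}; see also \cite{GLP,BSW}.

\subsubsection{Setup and contributions}

Our main result is Theorem~\ref{th:main}. Its upper bound follows from a
statement about a generic problem: a distributed sum of convex functions of $d$
variables, whose approximate subgradients have $b$-bit descriptions, can be
minimized with $\widetilde O(db)$ bits per link. The algorithm is
deterministic, works for any number of agents, and needs neither smoothness nor
a bound on a condition number. As in \cite{CZBH}, the nonconvex maximization
over the uncertainty only has to be solved to a tolerance proportional to the
target accuracy. The lower bound shows that the product of the two dimensions
is necessary for all $m\le d$, at inverse polynomial accuracy, whatever the
messages contain. Its endpoint $m=d$ shows that the quadratic dependence in
\cite{TL} cannot be improved.

Several ingredients have known origins. Subtracting subgradients at a reference
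point is the variance reduction of \cite{JZ}. Our quadratic forms are a version
of online Lewis weights \cite{CP,WY}. We also use the hyperbolic cosine
potential \cite{Spe}, sparsification by repeated halving \cite{Tal} in a
merge-and-reduce tree, Maurey's empirical method \cite{Pis}, and sequential
chaining \cite{RST}. The lower bound is in the spirit of the generalized
discrepancy method \cite{She}, which is applied to determinants over finite
fields in \cite{SW}. It uses the direct-sum conditioning of \cite{BBCR} and
character expansions as in \cite{BG}.

\noindent\textbf{Notation:} We write $[n]:=\{1,\dots,n\}$ and
$[a]_+:=\max\{a,0\}$. The Euclidean norm and the $1$-norm are $\norm{\cdot}$
and $\norm{\cdot}_1$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.
The symbol $\widetilde O(\cdot)$ also hides powers of the logarithms of the
dimension, the number of samples, and the inverse accuracy.

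\section{Problem statement}\label{sec:problem}

Let $n$ agents be the vertices of a connected undirected graph. The samples
$\xihat^1,\dots,\xihat^L$ lie in a compact set $\Xi\subset\R^m$ and are
partitioned among the agents, each of which holds at least one. Let
$\mathcal P$ be the set of distributions on $\Xi$ within $1$-Wasserstein
distance $\theta\ge0$ of the empirical distribution, for the Euclidean
transport cost. Given a compact convex set $\XX\subset\R^d$, the DRO problem is
\begin{equation}\label{eq:dro}
J^\star:=\min_{x\in\XX}J(x),\qquad
J(x):=\sup_{\mathbb Q\in\mathcal P}\E_{\mathbb Q}[f(x,\xi)].
\end{equation}
A point $x\in\XX$ is \emph{$\eps$-optimal} if $J(x)\le J^\star+\eps$.

\begin{assumption}[Normalized convex Lipschitz loss]\label{as:loss}
The function $f:\XX\times\Xi\to\R$ is convex in $x$ and $1$-Lipschitz in each of
$x$ and $\xi$. The sets $\XX$ and $\Xi$ have diameter at most $1$, and
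$\theta\le1$.
\end{assumption}

Every locally Lipschitz loss that is convex in $x$ takes this form after
rescaling. The rescaling divides $\eps$ by the larger of the two products of a
Lipschitz constant and the corresponding diameter. A radius above the diameter
of $\Xi$ gives the same set $\mathcal P$ as the diameter itself.

All agents know the graph, the number of samples of each agent, and
$f,\XX,\Xi,\theta,\eps$. They send bits over the links and may perform
arbitrary local computations, including exact real arithmetic. As usual, timing
and silence carry no information, so the traffic between two complementary
groups of agents is a two-party protocol. Communication is measured in the
worst case over the data and over any random choices.

\begin{theorem}[Communication complexity of DRO]\label{th:main}
\mbox{}
\begin{enumerate}
\item Under Assumption~\ref{as:loss}, for every $\eps\in(0,1/2]$ there is a
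deterministic algorithm after which all agents hold the same $\eps$-optimal
point, and in which every link carries
\[
O\big(d\min\{d,m\}\log^{11}(2dL/\eps)\big)\quad\text{bits.}
\]
\item There are absolute constants $d_0$ and $C$ with the following property.
For all $d\ge d_0$ and $m\ge1$, there is a loss satisfying
Assumption~\ref{as:loss}, with $\XX$ and $\Xi$ balls of diameter $1$, for which
the following holds. Fix $\theta\in[0,1/4]$, a graph with $n\ge2$, and a
partition of the agents into two nonempty groups. For a suitable choice of
sample counts with $L\le2dn$, every randomized algorithm in which a designated
agent outputs a $d^{-C}$-optimal point with probability at least $2/3$, for all
data, sends $\Omega(d\min\{d,m\})$ bits between the groups. Shared randomness
is allowed.
\end{enumerate}
\end{theorem}

\subsubsection{Motivating example}

Consider regression with $d$ fixed Lipschitz basis functions. Here
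$\xi=(u,v)\in\R^{m-1}\times\R$ and $f(x,\xi)=|v-x^\top\phi(u)|$. The input $u$
may be a position in the plane while $d$ is in the thousands. Pooling the data
takes a number of bits proportional to $L$. The center-of-gravity method takes
$\widetilde O(d^2)$ bits, since a subgradient of an agent's total loss is a
dense vector in $\R^d$. By Theorem~\ref{th:main}, $\widetilde O(d)$ bits per
link suffice, with or without distributional robustness.

\subsubsection{Finite-sum reformulation}

For $y=(x,s)$, define the convex continuous functions
\begin{equation}\label{eq:terms}
F_\ell(y):=\theta s+\max_{\xi\in\Xi}
\big\{f(x,\xi)-s\norm{\xi-\xihat^\ell}\big\},\qquad
F:=\frac1L\sum_{\ell=1}^LF_\ell .
\end{equation}
Wasserstein duality states that $J(x)=\inf_{s\ge0}F(x,s)$ \cite{GK,LM}; for
$\theta=0$ this is immediate. When $s\ge1$, the maximum in \eqref{eq:terms} is
attained at $\xihat^\ell$, so we may restrict $s$ to $[0,1]$. Consequently, if
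$(x,s)$ minimizes $F$ over $\XX\times[0,1]$ to within $\eps$, then $x$ is
$\eps$-optimal for \eqref{eq:dro}.

Section~\ref{sec:generic} treats generic sums of this kind,
Section~\ref{sec:dro} specializes the result to DRO, and
Section~\ref{sec:lower} proves the lower bound.

\section{Distributed cut balancing for sums of convex functions}
\label{sec:generic}

Let $\YY$ be a compact convex set of dimension $p\ge1$ that is known to all
agents. We minimize $F=\frac1L\sum_\ell F_\ell$ over $\YY$, where each $F_\ell$
is convex, continuous, and held by one agent, and each agent holds at least one
term. Fix $\eps\in(0,1/2]$ and put $\delta:=\eps/16$.

\begin{assumption}[Cuts with short labels]\label{as:label}
The holder of $F_\ell$ can evaluate a map $g_\ell$ such that, for all
$y,z,z'\in\YY$,
\begin{equation}\label{eq:cut}
F_\ell(z)\ge F_\ell(y)+g_\ell(y)^\top(z-y)-\delta,\qquad
|g_\ell(y)^\top(z-z')|\le2 .
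\end{equation}
It can also produce a label of $b$ bits from which every agent that knows $y$
can reconstruct $g_\ell(y)$.
\end{assumption}

This assumption is invariant under affine changes of coordinates. By John's
theorem we may suppose that $\YY\subset\R^p$ contains the unit ball and lies in
the ball of radius $p$, both centered at the origin. Then
$\norm{g_\ell(y)}\le1$.

Set $D:=p+1$ and $\bar z:=(z,1)$. We call vectors of $\R^D$ \emph{rows}, and we
always discard zero rows. The row $[g]_y:=(g,-g^\top y)$ represents the affine
function $[g]_y^\top\bar z=g^\top(z-y)$. For a finite list $\UU$ of rows, let
\[
S_\UU(w):=\sum_{u\in\UU}u^\top w,\qquad N_\UU(w):=\sum_{u\in\UU}|u^\top w| .
\]
We use the parameters
\[
\Lambda:=\lceil C_0\log(DL/\eps)\rceil,\quad \kappa:=\tfrac1{100},\quad
\eta:=\Lambda^{-2},\quad T:=D\Lambda^3,\quad M:=16D\Lambda^8,
\]
where $C_0$ is a sufficiently large absolute constant. Note that
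$\log(DLM/\eps)/\Lambda\to0$ as $C_0\to\infty$, uniformly in $D,L,\eps$.

The algorithm has three parts. The first chooses query points so that the sum
$S$ of the cuts is small relative to $N$. The second compresses the cuts while
changing $S$ and $N$ only by a small fraction of $N$. The third recenters the
terms so that errors of this size are harmless at a minimizer.

The first two parts use the following construction. A \emph{frame} with
parameter $\nu>0$ starts from $D$ initial rows, namely the coordinate vectors
multiplied by $\nu$, each with \emph{mass} $c_u:=1$. It then receives finite
batches of rows $\UU_1,\UU_2,\dots$. We write $u<t$ if $u$ is an initial row or
belongs to a batch before $\UU_t$. Define recursively
\[
Q_t:=\sum_{u<t}\frac{uu^\top}{c_u},\qquad
\norm{v}_{(t)}:=(v^\top Q_t^{-1}v)^{1/2},\qquad
c_u:=\norm{u}_{(t)}\quad\text{for }u\in\UU_t .
\]
The batch $\UU_t$ has mass $\mu_t:=\sum_{u\in\UU_t}c_u$ and sum
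$h_t:=\sum_{u\in\UU_t}u$. Put $\lambda_{t,u}:=u^\top Q_t^{-1}h_t/c_u$ if $u<t$,
and $\lambda_{t,u}:=0$ otherwise.

\begin{lemma}[Expressing new rows through old ones]\label{le:frame}
Every frame satisfies:
\begin{enumerate}
\item $h_t=\sum_{u<t}\lambda_{t,u}u$ and $|\lambda_{t,u}|\le\mu_t$;
\item $\sum_{t:\,\mu_t\le\zeta}\lambda_{t,u}^2\le2\zeta$ for every row $u$ and
every $\zeta\in(0,1]$;
\item $\sum_t\log(1+\mu_t)\le
2D\log\big(\sqrt D+\nu^{-1}\sum_t\sum_{u\in\UU_t}\norm u\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a:=u/c_u$. Since $Q_t$ is nondecreasing, $\norm a_{(t)}\le1$ whenever
$u<t$. Also $\norm{h_t}_{(t)}\le\mu_t$. These facts and the identity
$h_t=Q_tQ_t^{-1}h_t$ give (i).

The positive semidefinite matrix $E_t:=Q_t^{-1/2}(Q_{t+1}-Q_t)Q_t^{-1/2}$ has
trace $\mu_t$. If $\mu_t\le1$, then $E_t\preceq2(I-(I+E_t)^{-1})$. By the
Cauchy--Schwarz inequality, $h_th_t^\top\preceq\mu_t(Q_{t+1}-Q_t)$. Hence, if
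$\mu_t\le\zeta$ and $u<t$,
\[
\lambda_{t,u}^2\le\zeta\,a^\top Q_t^{-1}(Q_{t+1}-Q_t)Q_t^{-1}a
\le2\zeta\,a^\top(Q_t^{-1}-Q_{t+1}^{-1})a .
\]
The right side is nonnegative for all $t$ and telescopes, which proves (ii).

For (iii), we have $\det Q_{t+1}/\det Q_t=\det(I+E_t)\ge1+\mu_t$. Moreover,
$c_u\ge\norm u/\sqrt{\tr Q_t}$ for $u\in\UU_t$, so that
$\sqrt{\tr Q_{t+1}}\le\sqrt{\tr Q_t}+\sum_{u\in\UU_t}\norm u$. Now use
$Q_1=\nu^2I$ and $\det Q\le(\tr Q)^D$.
\end{proof}

To choose query points, take a frame with $\nu=1$. Let
$\tau_{t,u}:=\sum_{j<t}\lambda_{j,u}$ and $v_{t,u}:=\sum_{j<t}\lambda_{j,u}^2$.
Before batch $t$ arrives, compute
\begin{equation}\label{eq:query}
w_t:=Q_t^{-1}\sum_{u<t}e^{-v_{t,u}/\eta}
\sinh\Big(\frac{\tau_{t,u}}{\sqrt\eta}\Big)\frac u{c_u}.
\end{equation}

\begin{lemma}[Balancing]\label{le:balance}
Suppose that every batch satisfies $\mu_t\le\eta$ and $h_t^\top w_t=0$. Let
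$\UU$ be the list of the rows in the first $t$ batches, and suppose that
$|\UU|\le2M$. Then
\[
|S_\UU(w)|\le\kappa\big(N_\UU(w)+\norm w_1\big)\qquad\text{for all }w\in\R^D .
\]
\end{lemma}
\begin{proof}
Since $e^{x-x^2}\le1+x$ for $|x|\le1/2$, we have
$e^{-x^2}\cosh(a+x)\le\cosh a+x\sinh a$ for such $x$. Apply this with
$x=\lambda_{t,u}/\sqrt\eta$, for which $|x|\le\sqrt\eta$, to each term of
\[
\Phi_t:=\sum_{u<t}e^{-v_{t,u}/\eta}\cosh(\tau_{t,u}/\sqrt\eta).
\]
The first-order terms add up to $h_t^\top w_t/\sqrt\eta=0$, and each new row
contributes $1$. Therefore $\Phi_{t+1}\le D+|\UU|\le3M$. By
Lemma~\ref{le:frame}(ii), $v_{t+1,u}\le2\eta$, and so
$|\tau_{t+1,u}|\le\sqrt\eta\log(6e^2M)\le\kappa$. Finally,
Lemma~\ref{le:frame}(i) gives
$\sum_{u\in\UU}u=\sum_{u<t+1}\tau_{t+1,u}u$. Take the inner product with $w$.
The initial rows account for the term $\norm w_1$.
\end{proof}

The next result, proved in the Appendix, is the compression step. It involves
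$LT$ \emph{sources} $(\ell,r)\in[L]\times[T]$, where source $(\ell,r)$ is
located at the holder of $F_\ell$.

\begin{lemma}[Deterministic relay]\label{le:relay}
Suppose that in each of at most $T$ steps, a norm on $\R^D$ is announced to all
agents and each source emits at most one row. Every row has Euclidean norm at
most $4D^3/\eps$ and a description of $b'$ bits. Rows and norms may depend
arbitrarily on earlier steps. There is a deterministic procedure that, in each
step, delivers to all agents positive multiples of some of the rows emitted in
that step, such that:
\begin{enumerate}
\item in each step, the sum of the announced norms of the delivered rows is
between $1-\kappa$ and $1+\kappa$ times that of the emitted rows;
\item after each step, the lists $\UU$ and $\widehat\UU$ of all rows emitted
and delivered so far satisfy, for all $w$,
\[
\max\big\{|S_{\widehat\UU}(w)-S_\UU(w)|,\ |N_{\widehat\UU}(w)-N_\UU(w)|\big\}
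\le\kappa\big(N_\UU(w)+\norm w_1\big);
\]
\item in total, at most $M$ rows are delivered and each link carries
$O(M\Lambda(b'+\Lambda))$ bits.
\end{enumerate}
\end{lemma}

It remains to recenter the terms. An \emph{anchor} is a list of at most $T$
points $a_r\in\YY$ with nonnegative weights $\omega_r$ that sum to one. With
$g:=\frac1L\sum_\ell g_\ell$, define
\[
A(z):=\sum_r\omega_r\,g(a_r)^\top(a_r-z),\qquad
u_{\ell,r}(y):=\frac{\omega_r}L\,[g_\ell(y)-g_\ell(a_r)]_y .
\]
A \emph{network sum} is computed by rounding the contribution of each agent to
a common grid, adding along a spanning tree, and broadcasting the result.

\begin{quote}
\emph{[Informal description of Algorithm~\ref{alg:main}]:} The algorithm runs
in phases, each of which halves a bound $\Delta$ on the error of the anchor. A
phase begins with one network sum of $D$ numbers, which approximates $A$. In
each step, all agents then compute the same query \eqref{eq:query}. If it
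represents a point of the search region $\YY'$, they send through the relay the
differences between their cuts at that point and at the anchor. Otherwise they
use a separating hyperplane, which needs no communication. The query points of
the phase form the next anchor.
\end{quote}

\begin{algorithm}[htb]
\DontPrintSemicolon
\SetKwInput{Exec}{Executed by}\SetKwInput{Init}{Initialize}
\Exec{all agents, with a common rule for arbitrary choices}
\Init{$\Delta\gets p$; the anchor is the origin with weight $1$}
\While{$\Delta>\eps/2$}{
By a network sum, find $\tilde A(z)=\tilde\alpha-\tilde g^\top z$ with
$|\tilde A-A|\le\delta$ on $\YY$\;
Set $\YY'\gets\{z\in\YY:\tilde A(z)\le2\Delta\}$, $\Gamma\gets D^2/\Delta$,
and $t\gets0$\;
Start a new frame with $\nu=1$ and a new relay\;
\Repeat{$\gamma_1+\dots+\gamma_t\ge\Gamma$}{
Set $t\gets t+1$ and compute $w_t$ from \eqref{eq:query}\;
\eIf{$w_t\in\R\,\bar y_t$ for some $y_t\in\YY'$}{
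By a network sum, find $\tilde\sigma_t\in[\sigma_t,\sigma_t+\eta/(4\Gamma)]$,
where $\sigma_t:=\norm{[\tilde g]_{y_t}}_{(t)}
+\sum_{\ell,r}\norm{u_{\ell,r}(y_t)}_{(t)}$\;
Set $\gamma_t\gets\min\{\Gamma,\eta/(2\tilde\sigma_t)\}$, with $1/0:=\infty$\;
Run a relay step with the norm $\norm{\cdot}_{(t)}$, in which source $(\ell,r)$
emits $\gamma_tu_{\ell,r}(y_t)$\;
Let $\UU_t$ consist of the delivered rows and $\gamma_t[\tilde g]_{y_t}$\;
}{
Choose $u$ with $u^\top w_t=0$, $\norm u_{(t)}=\eta$, and $u^\top\bar z<0$ for
all $z\in\YY'$\;
Set $\gamma_t\gets0$ and $\UU_t\gets\{u\}$\;
}
Add the batch $\UU_t$ to the frame\;
}
Let the new anchor be the points $y_j$ with $\gamma_j>0$, with weights
proportional to $\gamma_j$\;
Set $\Delta\gets\Delta/2$\;
}
\Return $\sum_r\omega_ra_r$\;
\caption{Distributed cut balancing}\label{alg:main}
\end{algorithm}

\begin{proposition}[Accuracy and communication of cut balancing]
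\label{pr:generic}
Under Assumption~\ref{as:label}, Algorithm~\ref{alg:main} terminates with all
agents holding the same $\widehat y\in\YY$, and
$F(\widehat y)\le\min_\YY F+\eps$. Each link carries
$O(D(b+\Lambda)\Lambda^{10})$ bits.
\end{proposition}
\begin{proof}
Fix a minimizer $y^\star$ and let $G(y):=g(y)^\top(y-y^\star)$. By
\eqref{eq:cut},
\begin{equation}\label{eq:gap}
G(y)\ge F(y)-F(y^\star)-\delta\ge-\delta .
\end{equation}
We prove by induction over the phases that
\begin{equation}\label{eq:inv}
A(y^\star)=\sum_r\omega_rG(a_r)\le\Delta .
\end{equation}
This holds initially since $G(0)\le p$. At termination, convexity,
\eqref{eq:gap}, and \eqref{eq:inv} give
$F(\widehat y)-F(y^\star)\le\eps/2+\delta\le\eps$.

Consider a phase that starts with \eqref{eq:inv}. We have
$8\delta\le\Delta\le p$ and $\norm{\tilde g}\le1+\delta\le2$. Since
$\tilde A(y^\star)\le\Delta+\delta$, the set $\YY'$ contains $y^\star$. It also
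contains the ball of radius $\varrho:=\Delta/(4D)$ around
$z_0:=(1-\varrho)y^\star$, because this ball lies in $\YY$ and within distance
$\varrho D$ of $y^\star$. The row $u$ in the second branch exists, since in
that case the line $\R w_t$ is disjoint from the compact convex set
$\YY'\times\{1\}$.

\emph{Step 1: the basic inequality.} Consider any time within the first $T$
steps of the phase. Let $\mathcal S$ list the separating rows so far, and let
$\mathcal D$ list the other rows added to the frame. Let $\II$ list the
uncompressed rows $\gamma_tu_{\ell,r}(y_t)$ and $\gamma_t[\tilde g]_{y_t}$.
Since $\norm{[v]_y}\le D\norm v$ on $\YY$ and $\sum_t\gamma_t\le2\Gamma$,
\begin{equation}\label{eq:size}
\sum_{u\in\II}\norm u\le8D\Gamma .
\end{equation}
An emitted row has norm at most $2D\Gamma\le4D^3/\eps$. It is described by two
labels and the index $r$, because $\gamma_t$, $y_t$, and the anchor are known
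to all. Thus Lemma~\ref{le:relay} applies with $b'=O(b+\Lambda)$.

In the first branch $\gamma_t\sigma_t\le\eta/2$, so $\mu_t\le\eta$ by
Lemma~\ref{le:relay}(i). All rows of that batch are orthogonal to $\bar y_t$,
and hence to $w_t$. The frame receives at most $M+T\le2M$ rows. Thus
Lemma~\ref{le:balance} applies as well. For $z\in\YY'$ we have
$S_{\mathcal S}(\bar z)=-N_{\mathcal S}(\bar z)$, and that lemma gives
\[
(1-\kappa)N_{\mathcal S}(\bar z)-S_{\mathcal D}(\bar z)
\le\kappa\big(N_{\mathcal D}(\bar z)+\norm{\bar z}_1\big).
\]
Using Lemma~\ref{le:relay}(ii) and $\norm{\bar z}_1\le D^2$, we obtain
\begin{equation}\label{eq:basic}
(1-\kappa)N_{\mathcal S}(\bar z)-S_\II(\bar z)
\le3\kappa\big(N_\II(\bar z)+D^2\big)\qquad\text{for all }z\in\YY'.
\end{equation}

\emph{Step 2: the phase ends within $T$ steps.} Apply
Lemma~\ref{le:relay}(ii) to the coordinate vectors. Together with
\eqref{eq:size}, this gives $\sum_{u\in\mathcal D}\norm u\le(D/\eps)^{O(1)}$. A
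separating row $u=(v,v_0)$ is negative on the ball around $z_0$. Hence
$\varrho\norm v\le|u^\top\bar z_0|$ and
$\norm u\le(1+D/\varrho)|u^\top\bar z_0|$. By \eqref{eq:size} and
\eqref{eq:basic} at $z_0$, we also get
$\sum_{u\in\mathcal S}\norm u\le(D/\eps)^{O(1)}$. Lemma~\ref{le:frame}(iii) now
yields
\[
\sum_t\log(1+\mu_t)=O\big(D\log(D/\eps)\big).
\]
If a step of the first branch does not end the phase, then $\gamma_t<\Gamma$.
In that case $\tilde\sigma_t>\eta/(2\Gamma)$, so $\sigma_t\ge\tilde\sigma_t/2$,
$\gamma_t\sigma_t\ge\eta/4$, and $\mu_t\ge\eta/5$. A step of the second branch
has $\mu_t=\eta$. If the phase had not ended after $T$ steps, the displayed sum
would be at least $T\eta/10=D\Lambda/10$. This is impossible for large $C_0$.
In particular, the new anchor has at most $T$ points.

\emph{Step 3: the error is halved.} For $y,a\in\YY$, two applications of
\eqref{eq:cut} give
\begin{align*}
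(g_\ell(y)-g_\ell(a))^\top(y^\star-y)
&=g_\ell(y)^\top(y^\star-y)+g_\ell(a)^\top(y-a)+g_\ell(a)^\top(a-y^\star)\\
&\le F_\ell(y^\star)-F_\ell(a)+g_\ell(a)^\top(a-y^\star)+2\delta .
\end{align*}
The last expression is nonnegative by \eqref{eq:cut}, so it also bounds the
positive part of the left side. Average over $\ell$ and over the anchor, and
use $F(y^\star)\le F(a_r)$ and \eqref{eq:inv}. The result is
\[
\sum_{\ell,r}\big[u_{\ell,r}(y)^\top\bar y^\star\big]_+\le\Delta+2\delta .
\]
For $y\in\YY'$ we also have
$[\tilde g]_y^\top\bar y^\star=\tilde A(y)-\tilde A(y^\star)\le2\Delta+2\delta$,
by \eqref{eq:gap}.

At the end of the phase, let $\Gamma':=\sum_t\gamma_t$ and
$X:=-S_\II(\bar y^\star)$. The identity $|a|=2[a]_+-a$ shows that
$N_\II(\bar y^\star)\le X+(6\Delta+8\delta)\Gamma'\le X+7\Delta\Gamma'$. Since
$D^2\le\Delta\Gamma'$, inequality \eqref{eq:basic} gives
$X\le3\kappa(X+8\Delta\Gamma')$. Therefore $X\le\Delta\Gamma'/4$. On the other
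hand,
\[
\Big([\tilde g]_y+\sum_{\ell,r}u_{\ell,r}(y)\Big)^{\!\top}\bar y^\star
=-G(y)+(\tilde A-A)(y)-(\tilde A-A)(y^\star)\le-G(y)+2\delta .
\]
It follows that
$\sum_{t:\gamma_t>0}\gamma_tG(y_t)/\Gamma'\le\Delta/4+2\delta\le\Delta/2$. This
is \eqref{eq:inv} for the new anchor.

\emph{Step 4: communication.} A phase contains at most $D+T$ scalar network
sums. Since $Q_t\succeq I$ and $n\le L$, each takes $O(\Lambda)$ bits per link.
The relay takes $O(M\Lambda(b+\Lambda))$ bits per link. There are $O(\Lambda)$
phases, which gives the stated bound.
\end{proof}

\begin{remark}[Local computation]
Proposition~\ref{pr:generic} bounds communication only. The sign rule inside
the relay evaluates a sum with exponentially many terms, and we make no claim
about running time. We have not optimized the power of $\Lambda$.\remend
\end{remark}

\begin{remark}[Comparison with literature]
The minimum $s$--$t$ cut problem is a well-studied special case. Let $L$ arcs
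on a vertex set $V$, with integer capacities $c_{uv}\le W$, be distributed
among the agents. Take the terms $c_{uv}[y_u-y_v]_+/W$ on $[0,1]^V$, with
$y_s=1$ and $y_t=0$. Labels have $O(\log(|V|W))$ bits. The capacity of the cut
$\{v:y_v>\alpha\}$, averaged over $\alpha\in(0,1)$, equals $LW\,F(y)$. So for
$\eps=1/(2|V|LW)$, the thresholds at which $\widehat y$ does not give a minimum
cut have measure at most $1/(2|V|)$. A threshold in the longest gap between the
sorted coordinates of $\widehat y$ therefore gives a minimum cut. This takes
$\widetilde O(|V|)$ bits per link, deterministically and for any number of
agents. The two-agent bounds surveyed in \cite{CJSY} are
$\widetilde O(|V|^{3/2})$ with randomization and, for undirected uncapacitated
graphs, $\widetilde O(|V|^{11/7})$ without it.\remend
\end{remark}

\section{Distributed cut balancing for DRO}\label{sec:dro}

To apply Algorithm~\ref{alg:main} to \eqref{eq:dro}, we need short labels for
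the terms \eqref{eq:terms}. They come from the approximate maximization over
$\Xi$ that generates cuts in \cite{LM,CZBH}.

\begin{lemma}[Labels for the DRO problem]\label{le:labels}
Under Assumption~\ref{as:loss}, the functions \eqref{eq:terms} on
$\YY=\XX\times[0,1]$ satisfy Assumption~\ref{as:label} with
$b=O(\min\{d,m\}\log(2d/\eps))$.
\end{lemma}
\begin{proof}
The agents fix a $\delta/8$-net of $\Xi$ with at most $(1+16/\delta)^m$ points.
They also fix a selection $f'(x,\xi)$ of subgradients of $f(\cdot,\xi)$ on
$\XX$, each of norm at most $1$.

Given $y=(x,s)$, the holder of sample $\ell$ solves the maximization in
\eqref{eq:terms} to within $\delta/4$, by a fixed rule, and moves the result to
the nearest net point $\xi$. The maximand is $2$-Lipschitz, so $\xi$ is a
$\delta/2$-maximizer. Hence the vector
\[
\big(f'(x,\xi),\ \theta-\norm{\xi-\xihat^\ell}\big)
\]
satisfies the first inequality in \eqref{eq:cut} with $\delta/2$ in place of
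$\delta$. Round the distance $\norm{\xi-\xihat^\ell}$ down to a multiple of
$\delta/4$. If $m\le d$, the label consists of this number and $\xi$. If $m>d$,
also round the entries of $f'(x,\xi)$ toward zero to multiples of
$\delta/(4\sqrt d)$, and send them in place of $\xi$. Each rounding adds at
most $\delta/4$ to the error. Both blocks of the resulting vector have norm at
most $1$, which gives the second inequality in \eqref{eq:cut}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(i)]
Run Algorithm~\ref{alg:main} with the cuts of Lemma~\ref{le:labels} and return
the $x$-component of its output. Here $D\le d+2$. The claim follows from
Proposition~\ref{pr:generic} and the reformulation in
Section~\ref{sec:problem}.
\end{proof}

\section{Lower bound on communication}\label{sec:lower}

We encode in the samples about $d/q$ linear systems of size $q$, where $q$ is
of order $\min\{d,m\}$. We show that each system costs $\Omega(q^2)$ bits and
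that the costs add up.

Let $\mathrm U(q)$ be the unitary group with its Haar probability measure, and
let $\rho:=1-1/q$. For $W\in\mathrm U(q)$ and $\beta\in\C^q$, define
\[
\tau(W,\beta):=\exp\big(-q^{-1}\beta^*(I+\rho W)(I-\rho W)^{-1}\beta\big).
\]
Since $(1+\rho w)/(1-\rho w)$ has positive real part for $|w|=1$, we have
$|\tau|\le1$. The value of $\tau$ is determined by the solution of one linear
system. The next result gives a function that correlates with $\tau(UV,\beta)$,
but not with products $a(U)b(V)$ unless they are extremely concentrated. A
standard complex Gaussian variable has $\E|\cdot|^2=1$.

\begin{lemma}[A test function]\label{le:test}
There are absolute constants $c_1,c_2>0$ such that, for all large $q$, there
exist $\varphi,\chi:\mathrm U(q)\to\C$ with $\E|\varphi|^2=\E|\chi|^2=1$ and
$|\varphi|,|\chi|\le2^q$ that have the following properties. Let $U,V,W$ be
Haar distributed and let $\beta$ be standard complex Gaussian, all independent.
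Then:
\begin{enumerate}
\item $\E[\tau(W,\beta)\,(\varphi\overline\chi)(W)]\ge c_1$;
\item $|\E[a(U)b(V)\,(\varphi\overline\chi)(UV)]|\le c_1/8$ for all measurable
$a,b$ with $\E|a|,\E|b|\le1$ and $|a|,|b|\le e^{c_2q^2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $e_l$ and $h_l$ be the elementary and the complete symmetric polynomials in
the eigenvalues of $W$. We use two standard facts \cite{Mac,BG}. The Schur
polynomials, among them $e_l=s_{(1^l)}$, are orthonormal for the Haar measure.
By Pieri's rules, if $l'\le q$, the coefficient of $s_{(1^{l'})}$ in
$e_le_ih_j$ is $1$ when $j\in\{0,1\}$ and $l+i+j=l'$, and is $0$ otherwise.

Put $K':=\lfloor q/48\rfloor$ and $K:=\lfloor c_0q\rfloor$. Here $c_0>0$ is a
constant small enough that $K\le K'$ and $(eq/K)^{2K}\le2^{K'/4}$ for large
$q$. Define
\[
\varphi:=K^{-1/2}\sum_{l=0}^{K-1}(-1)^le_l,\qquad
\chi:=K^{-1/2}\sum_{l'=K'}^{K'+K-1}(-1)^{l'}e_{l'} .
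\]
The norm conditions follow from orthonormality and $|e_l|\le\binom ql$.

Let $\gamma:=(q-1)/(q+1)$. Diagonalizing $W$ and integrating over $\beta$ gives
\[
\E_\beta\,\tau(W,\beta)
=\Big(1+\frac1q\Big)^{-q}\frac{\det(I-\rho W)}{\det(I-\gamma\rho W)}
=\Big(1+\frac1q\Big)^{-q}\sum_{i,j}(-\rho)^i(\gamma\rho)^je_ih_j ,
\]
and the series converges uniformly. Thus, for $l<l'\le q/24$,
\[
(-1)^{l+l'}\E[\tau\,e_l\overline{e_{l'}}]
=(1+1/q)^{-q}\rho^{\,l'-l}(1-\gamma)\ge\frac1{3q}.
\]
Summing over $l$ and $l'$ gives at least $K/(3q)$. This proves (i) with
$c_1:=c_0/4$.

For (ii), write $U_{IJ}$ for the minor of $U$ with row set $I$ and column set
$J$. The Cauchy--Binet formula gives $e_l(UV)=\sum_{|I|=|J|=l}U_{IJ}V_{JI}$.
For $l<K$ this sum has at most $(eq/K)^{2K}$ terms. Minors of unitary matrices
have modulus at most $1$, so in each term they can be absorbed into $a$ and $b$
without affecting the hypotheses. Now expand $\overline{e_{l'}(UV)}$ in the
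same way, and apply the Cauchy--Schwarz inequality and Lemma~\ref{le:minors}.
The expectation in (ii) has modulus at most
\[
K\,(eq/K)^{2K}\,e^{48c_2q}\,2^{-K'} .
\]
For a small constant $c_2$, this is at most $q2^{-K'/2}$, which tends to zero.
\end{proof}

Let $\psi:=(1+|\varphi|^2+|\chi|^2)/3$, so that $\E\psi=1$ and
$0<\psi\le4^q$. Draw $k$ independent pairs $(U_j,V_j)$, each with density
$\psi(UV)$ relative to the product Haar measure. The first party receives
$\mathbf U=(U_j)$ and the second receives $\mathbf V=(V_j)$. Independent
standard complex Gaussian vectors $\beta_j$ are part of their shared
randomness.

\begin{lemma}[The costs of the systems add up]\label{le:sum}
Let $q$ be sufficiently large. Suppose that a randomized two-party protocol
sends at most $B$ bits. Suppose also that its transcript and the shared
randomness determine numbers $t_j\in\C$ with $|t_j|\le1$ and
$\E|t_j-\tau(U_jV_j,\beta_j)|\le c_1/3$ for all $j\in[k]$. Then
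$B=\Omega(kq^2)$.
\end{lemma}
\begin{proof}
Let $\Theta_j:=(\varphi\overline\chi/\psi)(U_jV_j)$, so that
$|\Theta_j|\le3/2$. Lemma~\ref{le:test}(i) gives
\begin{equation}\label{eq:corr}
|\E[t_j\Theta_j]|\ge c_1/2 .
\end{equation}
To bound this quantity from above, fix all randomness other than the inputs.
The transcript $\Pi$ then equals $\pi$ exactly when $(\mathbf U,\mathbf V)$
lies in a product set $\mathcal A_\pi\times\mathcal B_\pi$.

Fix $j$ and condition on $(U_{<j},V_{>j})$. The variables $U_{>j}$, $V_{<j}$,
and $(U_j,V_j)$ are then independent. So the probability of $\pi$ given
$(U_j,V_j)=(U,V)$ factors as $a_\pi(U)b_\pi(V)$. Here $a_\pi(U)$ is the
conditional probability that $\mathbf U\in\mathcal A_\pi$ given $U_j=U$, and
$b_\pi$ is defined likewise. Let $\bar a_\pi$ and $\bar b_\pi$ be their Haar
means. Since $\sum_\pi a_\pi(U)b_\pi(V)=1$ for all $U,V$, we have
$\sum_\pi\bar a_\pi\bar b_\pi=1$.

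Call an outcome \emph{good} if $a_\Pi(U_j)\le e^{c_2q^2}\bar a_\Pi$ and
$b_\Pi(V_j)\le e^{c_2q^2}\bar b_\Pi$. Apply Lemma~\ref{le:test}(ii) to
$a_\pi/\bar a_\pi$ and $b_\pi/\bar b_\pi$, each set to zero where it exceeds
$e^{c_2q^2}$. Summing over $\pi$, the good outcomes contribute at most $c_1/8$
in modulus to $\E[t_j\Theta_j]$.

For the remaining outcomes, let
\[
X_j:=\log\frac{\Pr[\Pi\mid U_{\le j},\mathbf V]}
{\Pr[\Pi\mid U_{<j},\mathbf V]} .
\]
The numerator equals $a_\Pi(U_j)$. The denominator equals
$\int a_\Pi(U)\psi(UV_j)\,dU\le4^q\bar a_\Pi$. Hence
$\log(a_\Pi(U_j)/\bar a_\Pi)\le[X_j]_++2q$. The sum $\sum_j\E X_j$ telescopes
to the conditional entropy of $\Pi$ given $\mathbf V$, which is at most $B$.
Since $\E e^{-X_j}\le1$, we have $\E[X_j]_+\le\E X_j+1$. By Markov's
inequality, the first condition for a good outcome fails with probability at
most $(B/k+1+2q)/(c_2q^2)$, on average over $j$. The same holds for the second
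condition, by exchanging the parties and reversing the order of the indices.

Averaging over $j$ and over the fixed randomness, and using \eqref{eq:corr},
we get
\[
\frac{c_1}2\le\frac{c_1}8+\frac{3(B/k+1+2q)}{c_2q^2}.
\]
For large $q$ this implies $B=\Omega(kq^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(ii)]
Let $q_0$ be a large absolute constant and let $d_0:=4q_0$. Put
\[
q:=\max\{q_0,\min\{m,\lfloor d/4\rfloor\}\},\qquad k:=\lfloor d/(4q)\rfloor .
\]
Then $q\le q_0m$ and $kq^2=\Omega(d\min\{d,m\})$. Given the inputs of
Lemma~\ref{le:sum}, consider the equations
\begin{equation}\label{eq:system}
z_j-\rho U_jz_j'=\frac{\beta_j}{q\norm{\beta_j}},\qquad
z_j'-V_jz_j=0,\qquad j\in[k],
\end{equation}
in the unknowns $z_j,z_j'\in\C^q$. The first party knows the equations on the
left and the second knows those on the right. Since
$\norm{(I-\rho U_jV_j)^{-1}}\le q$, the solution is unique and satisfies
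$\norm{z_j}=\norm{z_j'}\le1$.

\emph{The loss.} Let $\XX$ and $\Xi$ be the balls of radius $1/2$ around the
origin. Identify the real and imaginary parts of the unknowns with the first
$4qk$ coordinates of $2\sqrt d\,x$. The solution then corresponds to a point of
$\XX$. Each of the $4qk\le d$ real equations has a residual of the form
\[
r_\alpha(x)=|2\sqrt d\,\alpha_1^\top x-\alpha_0|,
\]
where $\alpha=(\alpha_0,\alpha_1)$ has entries in $[-1,1]$ and $\alpha_1$ is
supported on one of the $k$ blocks of $4q$ coordinates. On $\XX$, each
$r_\alpha$ is bounded by $2d$ and is $2d$-Lipschitz. Rounding the entries of
$\alpha$ to multiples of $d^{-6}$ changes it by at most $2d^{-5}$.

The number of possible rounded vectors $\alpha$ is at most
$k(2d^6+1)^{4q+1}\le d^{C'm}$, for an absolute constant $C'$. Let
$\sigma:=d^{-C'}/8$. By a volume argument, we can assign to these vectors
points $\xi_\alpha$ at mutual distance at least $\sigma$ in the ball of radius
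$1/8$ around $(-1/4,0,\dots,0)\in\R^m$. With $\xi_{(1)}$ denoting the first
coordinate of $\xi$, define
\[
f(x,\xi):=[\xi_{(1)}]_+
+\sum_\alpha\Big[\frac\sigma2-\norm{\xi-\xi_\alpha}\Big]_+
\frac{r_\alpha(x)}{2d}.
\]
All summands are nonnegative, and at most one of them is positive at any $\xi$.
Hence $f$ satisfies Assumption~\ref{as:loss}. It depends only on $d$ and $m$.

\emph{The data.} Let each party simulate one group, the first party taking the
group of the designated agent. In each group, one fixed agent receives $n$
copies of $\xi_\alpha$ for each rounded equation $\alpha$ of its party. In
addition, every agent receives $4qk$ copies of the origin. Thus
$L=8qkn\le2dn$, and half of the samples are at the origin. Moving this half to
$(2\theta,0,\dots,0)$ costs $\theta$ and raises the expected loss by $\theta$.
No larger increase is possible, as $f$ is $1$-Lipschitz in $\xi$. Therefore
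\[
J(x)=\theta+\frac\sigma{32qkd}\sum_{\text{rounded equations }\alpha}
r_\alpha(x).
\]

\emph{The reduction.} Choose $C$ so that $d^{-C}\le\sigma d^{-6}$. At the
solution of \eqref{eq:system}, the rounded residuals sum to at most $2d^{-4}$.
At a $d^{-C}$-optimal point they therefore sum to at most $10d^{-4}$, and the
exact residuals sum to at most $12d^{-4}$. Such a point determines each $z_j$
to within $12qd^{-4}\le3d^{-3}$. Now
\[
\tau(U_jV_j,\beta_j)
=\exp\big(q^{-1}\norm{\beta_j}^2-2\norm{\beta_j}\,\beta_j^*z_j\big).
\]
So with probability at least $2/3$, the first party obtains the exponent to
within $6d^{-3}\norm{\beta_j}^2$, a quantity whose mean is at most $2d^{-2}$.

The parties repeat the algorithm a constant number of times. For each $j$, the
first party takes the medians of the real and imaginary parts of its estimates,
projects the result onto the closed left half-plane, and exponentiates. It
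rounds the value to a sufficiently fine fixed finite subset of the unit disc
and sends it as $t_j$. The exponential is $1$-Lipschitz on the left half-plane,
so these numbers satisfy the hypothesis of Lemma~\ref{le:sum}. If the algorithm
sends at most $B$ bits between the groups, this protocol sends $O(B+k)$ bits.
For large $q_0$ we conclude that $B=\Omega(kq^2)=\Omega(d\min\{d,m\})$.
\end{proof}

\section{Conclusions}

For a commonly known convex Lipschitz loss, Wasserstein DRO can be solved
deterministically with $\widetilde O(d\min\{d,m\})$ bits per link. In the worst
case, and at inverse polynomial accuracy, $\Omega(d\min\{d,m\})$ bits must
cross any given partition of the agents, even with randomization. Both bounds
include the radius zero. Thus, up to logarithmic factors, distributional
robustness does not increase the worst-case communication across a bottleneck.
We leave open the exact logarithmic factors, a deterministic relay with
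polynomial running time, and the least total traffic summed over all links of a
large network.

\section*{Appendix}
\setcounter{theorem}{0}\setcounter{equation}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\renewcommand{\theequation}{A.\arabic{equation}}

The relay is assembled from copies of the following procedure, which we call a
\emph{filter}. Its error is measured relative to its own input. This is what
allows the errors of many filters to be added.

\begin{lemma}[Halving a stream of rows]\label{le:filter}
Let $\zeta\in(0,1]$ and $\nu>0$. Suppose that at most $2M$ rows arrive in at
most $T$ batches, each batch with an announced norm. There is a deterministic
rule that keeps, doubles, or deletes each row when its batch arrives, with the
following properties for some $\kappa_0=O(\sqrt\zeta\log^{3/2}M)$. Let $\UU$
and $\widehat\UU$ be the input and the output up to the end of any batch. Then:
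\begin{enumerate}
\item the sum of the announced norms in each batch changes by a factor in
$[1-\kappa_0,1+\kappa_0]$;
\item $|S_{\widehat\UU}(w)-S_\UU(w)|$ and $|N_{\widehat\UU}(w)-N_\UU(w)|$ are
at most $\kappa_0(N_\UU(w)+\nu\norm w_1)$ for all $w$;
\item $|\widehat\UU|\le\frac12|\UU|+O(\sqrt{M\log M})+\frac T\zeta
+\frac{4D}\zeta\log\big(\sqrt D+\nu^{-1}\sum_{u\in\UU}\norm u\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Feed the input rows, one at a time, into a private frame with parameter $\nu$.
Call a row \emph{light} if its mass in this frame is at most $\zeta$ and its
announced norm is at most $\zeta$ times the total for its batch. All other rows
are kept. By Lemma~\ref{le:frame}(iii), their number is bounded by the last two
terms in (iii). The $j$-th light row $u_j$ is multiplied by $1+s_j$, where the
sign $s_j\in\{-1,1\}$ is chosen as follows.

A \emph{test} is a real sequence $(\phi_j)$ whose $j$-th term is known when
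$s_j$ is chosen. It comes with a weight $\pi>0$ and a budget $V>0$. Consider a
finite family of tests of total weight at most $1$, and set
$\beta:=\sqrt{2\log(2/\pi)/V}$ for each of them. Choose each sign so that
\[
\sum_{\text{tests}}\pi\cosh\Big(\beta\sum_js_j\phi_j\Big)
\exp\Big(-\frac{\beta^2}2\sum_j\phi_j^2\Big)
\]
does not increase. This is possible because, by $\cosh x\le e^{x^2/2}$, its
average over the two signs does not increase. The sum stays at most $1$. So at
all times, and for every test,
\begin{equation}\label{eq:signs}
\sum_j\phi_j^2\le V\quad\Longrightarrow\quad
\Big|\sum_js_j\phi_j\Big|\le\sqrt{2V\log(2/\pi)} .
\end{equation}

We use three groups of tests, each of total weight $1/3$. The first is the
single test $\phi_j=1$ with $V=2M$, which gives (iii). The second has one test
for each batch, with weight $1/(3T)$ and $V=\zeta$. Its term $\phi_j$ is the
share of $u_j$ in the total announced norm of that batch, and is zero if $u_j$
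belongs to another batch. These tests give (i).

For the third group, let $x_j\in\R^{2M+D}$ be the vector of the coefficients
$\lambda$ that express $u_j$ through the earlier rows of the private frame,
divided by $\sqrt{2\zeta}$ and padded with zeros. By Lemma~\ref{le:frame}(ii),
every coordinate of the sequence $(x_j)$ has sum of squares at most $1$. Let
$i_0:=\lceil\log_2(2M)\rceil$ and $\mathcal C_{-1}:=\{0\}$. For
$0\le i\le i_0$, let $\mathcal C_i$ be the set of averages of $2^i$ signed
coordinate vectors. Level $i$ consists of the tests
\[
\phi_j=\vartheta(x_j^\top c')-\vartheta(x_j^\top c''),\qquad
c'\in\mathcal C_i,\quad c''\in\mathcal C_{i-1},
\]
where $\vartheta$ is the identity or the absolute value, with budget
$V=6\cdot2^{-i}$. Divide the weight equally among the levels and equally within
each level. Then $\log(2/\pi)=O(2^i\log M)$, so the bound in \eqref{eq:signs}
is $O(\sqrt{\log M})$.

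Fix a time and a vector $c$ with $\norm c_1\le1$. There is a random signed
coordinate vector with mean $c$. Averaging $2^i$ independent copies shows that
some $c_i\in\mathcal C_i$ satisfies $\sum_j(x_j^\top(c-c_i))^2\le2^{-i}$. This
also holds for $i=-1$, with $c_{-1}=0$. The test with
$(c',c'')=(c_i,c_{i-1})$ is thus within its budget, as $(1+\sqrt2)^2\le6$.
Telescope over $i$, and bound the remainder by the Cauchy--Schwarz inequality.
This gives
\[
\Big|\sum_js_j\vartheta(x_j^\top c)\Big|
\le(i_0+1)\,O(\sqrt{\log M})+\sqrt{2M\,2^{-i_0}}=O(\log^{3/2}M).
\]
Given $w\ne0$, put $Z:=N_\UU(w)+\nu\norm w_1$. Let $c$ list the numbers
$u^\top w/Z$ over all rows $u$ of the private frame. Then $\norm c_1=1$, and
Lemma~\ref{le:frame}(i) gives $u_j^\top w=\sqrt{2\zeta}\,Z\,x_j^\top c$. The
two differences in (ii) are the sums $\sum_js_j\vartheta(u_j^\top w)$, so (ii)
follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:relay}]
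Fix a closed walk that traverses each link of a spanning tree twice. Order the
agents by their first visit, and order the sources accordingly. Make the
sources the leaves of a complete binary tree of depth
$H:=\lceil\log_2(LT)\rceil$, with empty leaves appended at the end. In each
step, every internal node concatenates the batches of its two children and
passes them through two filters in series, with $\zeta:=\Lambda^{-5}$ and
$\nu:=2^{-H}$. The output of the root is broadcast along the spanning tree.

We first show, by induction on the height, that every node outputs at most $M$
rows in total. A leaf outputs at most $T$. Every row is an emitted row times a
power of two not exceeding $4^H$. So for an input of at most $2M$ rows, the
logarithm in Lemma~\ref{le:filter}(iii) is at most $\Lambda$ when $C_0$ is
large. Since $T/\zeta=M/16$, that bound becomes
$|\widehat\UU|\le|\UU|/2+M/4$. The two filters reduce $2M$ rows first to at
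most $5M/4$ and then to at most $7M/8$.

The filters form $2H$ layers, each with at most $1/\nu$ filters. Summing
Lemma~\ref{le:filter}(ii) over a layer shows that the layer changes both $S(w)$
and $N(w)$ by at most $\kappa_0(N(w)+\norm w_1)$, where $N$ refers to the whole
input of the layer. The total change is thus at most
$((1+\kappa_0)^{2H}-1)(N_\UU(w)+\norm w_1)$. The quantity
$H\kappa_0=O(H\Lambda^{-5/2}\log^{3/2}M)$ tends to zero as $C_0$ grows, which
proves (ii). Part (i) follows in the same way from Lemma~\ref{le:filter}(i).

Finally, let each nonempty node be simulated by the agent that hosts its
leftmost leaf. The output of its right child travels to that agent backward
along the walk. Nodes of equal depth use disjoint portions of the walk, so each
link carries at most $2H$ streams, in addition to the broadcast. A stream has
at most $M$ rows and $T$ end-of-batch markers. A row is sent as its description
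and the exponent of its multiplier. This proves (iii).
\end{proof}

The last result is used in Lemma~\ref{le:test}. It shows that revealing
$o(q^2)$ bits about a random unitary matrix leaves the means of its minors of
order about $q/24$ exponentially small.

\begin{lemma}[Means of large minors]\label{le:minors}
Let $q\ge48$ and $1\le l\le q/24$, and let $U$ be Haar distributed on
$\mathrm U(q)$. If $a:\mathrm U(q)\to\C$ is measurable, $\E|a|\le1$, and
$|a|\le e^B$, then
\[
\sum_{|I|=|J|=l}\big|\E[a(U)U_{IJ}]\big|^2\le e^{48B/q}\,2^{-l}.
\]
\end{lemma}
\begin{proof}
Let $P(U):=\sum_{I,J}\alpha_{IJ}U_{IJ}$ with $\sum|\alpha_{IJ}|^2=1$, and let
$r:=q/24\ge2$. H\"older's inequality gives
$|\E[aP]|\le e^{B/r}(\E|P(U)|^r)^{1/r}$. By duality, it suffices to prove that
$(\E|P(U)|^r)^{2/r}\le2^{-l}$.

\emph{A Gaussian inequality.} Let $x$ be a vector in a finite-dimensional
Hilbert space, $R$ a linear map into that space, and $g$ a standard real or
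complex Gaussian vector. Then
\begin{equation}\label{eq:gauss}
(\E\norm{x+Rg}^r)^{2/r}\le\norm x^2+\norm R_{\rm HS}^2+r\norm R_{\rm op}^2 .
\end{equation}
Indeed, in the real case let $\phi(t):=\E\norm{x+\sqrt t\,Rg}^r$. The heat
equation and H\"older's inequality give
\[
\phi'\le\frac r2\big(\norm R_{\rm HS}^2+(r-2)\norm R_{\rm op}^2\big)
\phi^{1-2/r},
\]
and we integrate $(\phi^{2/r})'$ over $[0,1]$. The complex case follows by
separating real and imaginary parts.

\emph{Minors of a Gaussian matrix.} Let $G$ be a $q\times q$ matrix with
independent standard complex Gaussian entries and rows $G_1,\dots,G_q$. Write
$P(G)=\sum_IZ^0_I\big((G_i)_{i\in I}\big)$. Here $Z_I^0$ is the alternating
$l$-form with coefficients $(\alpha_{IJ})_J$ if $|I|=l$, and is zero otherwise.
Substitute the rows one at a time:
\[
Z_I^i:=Z_I^{i-1}+\iota_{G_i}Z^{i-1}_{\{i\}\cup I},\qquad
I\subset\{i+1,\dots,q\},
\]
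where $\iota_v$ inserts $v$ as the first argument of a form. Then
$Z^q_\emptyset=P(G)$. Give the family $Z^i$ the Hilbert norm defined by
$\norm{Z^i}^2:=\sum_I(l+r)^{|I|}\norm{Z_I^i}^2$.

A $j$-form $Z$ satisfies $\norm{\iota_vZ}\le\norm v\norm Z$. Moreover, the sum
of $\norm{\iota_vZ}^2$ over the coordinate vectors $v$ equals $j\norm Z^2$. So
the linear map $v\mapsto(\iota_vZ^{i-1}_{\{i\}\cup I})_I$ has squared operator
norm at most
\[
Y:=\sum_{I\subset\{i+1,\dots,q\}}(l+r)^{|I|}\norm{Z^{i-1}_{\{i\}\cup I}}^2
\]
and squared Hilbert--Schmidt norm at most $lY$. Conditionally on the earlier
rows, \eqref{eq:gauss} gives
\[
\big(\E_{G_i}\norm{Z^i}^r\big)^{2/r}
\le\sum_{I\subset\{i+1,\dots,q\}}(l+r)^{|I|}\norm{Z_I^{i-1}}^2+(l+r)Y
=\norm{Z^{i-1}}^2 .
\]
By induction, $(\E|P(G)|^r)^{2/r}\le\norm{Z^0}^2=(l+r)^l$.

\emph{Passing to unitary matrices.} In the polar decomposition $G=U\Sigma$, the
factor $U$ is Haar distributed and independent of $\Sigma$. The law of $\Sigma$
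is invariant under unitary conjugation. By Schur's lemma, the matrix of the
$l\times l$ minors of $\Sigma$ has mean $\varsigma I$, where
$\varsigma=\E e_l(\Sigma)/\binom ql$. The Cauchy--Binet formula then gives
$\E[P(G)\mid U]=\varsigma P(U)$.

The variable $|\det G|^2$ is a product of independent Gamma variables with
shapes $1,\dots,q$. The one with shape $j$ has expected logarithm at least
$\log(j/2)$. The inequalities of Maclaurin and Jensen therefore yield
\[
\varsigma^2\ge\exp\Big(\frac lq\,\E\log|\det G|^2\Big)
\ge\Big(\frac{q!}{2^q}\Big)^{l/q}\ge\Big(\frac q6\Big)^l .
\]
By the conditional Jensen inequality,
$(\E|P(U)|^r)^{2/r}\le(6(l+r)/q)^l\le2^{-l}$.
\end{proof}

\end{document}
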